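\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}

\title{Repeated Installation Phases in a Capacity Expansion Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a producer can stop and restart investing in the deterministic capacity expansion model of Hubert, Lolas and Sircar, for a smooth decreasing price with concave revenue. In the open-loop game with finitely many producers, we characterize the prices under which every producer installs on at most one time interval, for all populations and all parameters with a given long-run unit cost. The margin over that cost must be convex and have non-decreasing elasticity wherever it is positive. In the mean field game, this condition remains necessary, and its strict form is sufficient for large populations with total capacity bounded below. The linear and inverse prices have the property for every population size. However, no bound on the number of intervals holds near the linear price. Suppose that the depreciation rate $\delta$ and the installation cost $\alpha$ are small. In both games, any open set of times away from the horizon is then the installation set of a producer in the unique equilibrium, for suitable initial capacities and a smooth price perturbation of size $O(\delta+\alpha)$. This order is optimal when $\alpha=O(\delta)$.
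\end{abstract}

\section{Introduction}

Wind and solar capacity is built by firms of very different sizes, which sell at a common price and compete for the same contractors. When such a firm suspends construction and later resumes it, one naturally looks for an outside cause, such as a change in demand or in subsidies. Whether competition alone can produce this behavior matters for the interpretation of investment data. It also matters for computation, since the value of a firm that will never build again is given by an explicit integral.

Alternating periods of investment and inaction go back to Arrow (1968) \cite{arrow}, where they reflect exogenous changes in the environment of a single firm. Open-loop capital accumulation games were studied by Fershtman and Muller (1984) \cite{fm}, and irreversible investment in oligopoly by Baldursson (1998) \cite{bald} and Steg (2012) \cite{steg}. For renewable energy, Alasseur, Basei, Bertucci and Cecchin (2023) \cite{abbc} consider identical producers, and Campi and Wu (2026) \cite{cw} study a stochastic extension in which capacity can be decommissioned. Kardaras, Pavlis and Zervos (2025) \cite{kpz} solve a model of heterogeneous price takers whose investment is triggered by random demand.

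Our starting point is the model of Hubert, Lolas and Sircar (2025) \cite{hls}. It has constant parameters, a finite horizon, unequal initial capacities, and installation costs that increase with the total installation rate. For identical producers, under a profitability assumption, they prove that installation takes place on a single interval for any decreasing Lipschitz price \cite[Lemma 3.3]{hls}. For unequal producers and concave revenue, they state that a producer who is idle at some time remains idle \cite[Proposition 4.1]{hls}. This fails already for the linear price, because a large producer may wait before starting (see Section \ref{sec:linear}). The natural replacement is that a producer who has \emph{stopped} installing never resumes. We call this the \emph{single-phase property}, and we determine how far it extends.

Total installation always takes place on a single interval. For individual producers, the answer depends on the margin $f$ of the price over the long-run unit cost. In the open-loop game with finitely many producers, the single-phase property holds for all populations and all parameters with that unit cost if and only if, on $\{f>0\}$, $f$ is convex and $-sf'(s)/f(s)$ is non-decreasing (Theorem \ref{thm:finite}). The second requirement is Marshall's second law of demand, applied to the margin (see Mr\'azov\'a and Neary (2017) \cite{mn}). The linear and inverse prices used in \cite{hls} both satisfy the condition, and their sum does not. In the mean field game, the condition is still necessary. Its strict form is sufficient for large populations with total capacity bounded below, and the two prices of \cite{hls} have the property for every population size (Theorem \ref{thm:mfg}).

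We then give lower bounds on the number of phases, for small depreciation rates and installation costs. For any unequal population, a small smooth perturbation of a suitable linear price makes some producer restart as many times as we wish (Theorem \ref{thm:many}). With two sizes of producers, the installation set can be any prescribed open set away from the horizon, so there can be infinitely many phases (Theorem \ref{thm:any}). The equilibrium is unique in these examples. To our knowledge, neither the characterization nor such examples have appeared before.

Our analysis rests on a switching function that depends linearly on the costates. It is a dynamic version of the familiar test for whether a firm is active in a static Cournot game with unequal costs (see, for instance, Harris, Howison and Sircar (2010) \cite{hhs}). That smaller producers install faster is known from \cite[Lemma 4.1]{hls}. Uniqueness near the linear price comes from the monotonicity method of Rosen (1965) \cite{rosen} and Lions and Stampacchia (1967) \cite{ls}. We reprove what we need of these facts.

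Section \ref{sec:model} presents the two games and the switching function. Section \ref{sec:finite} treats finitely many producers, and Section \ref{sec:mfg} the mean field game. The lower bounds are in Section \ref{sec:near}, and Section \ref{sec:conclusion} discusses what remains open.

\section{Model formulation}\label{sec:model}

We use the deterministic model of \cite{hls}, with an integer $N\ge1$ and positive parameters $r,\delta,h,c,\alpha,\beta,T$. Producer $i$ starts from capacity $x^i_0\ge0$ and chooses an installation rate $\nu^i\in L^2([0,T];\R_+)$ to maximize
\begin{equation}\label{eq:objective}
\int_0^T\erm^{-rt}\Big(h\big(P(X_t)-c\big)x^i_t-\nu^i_t(\alpha+\beta K_t)\Big)\drm t,
\qquad \dot x^i_t=-\delta x^i_t+\nu^i_t.
\end{equation}
There are two versions of the game.
\begin{enumerate}[$(i)$]
\item In the \emph{finite game}, $i\in I=\{0,\dots,N\}$, $X=\sum_jx^j$ and $K=\sum_j\nu^j$. An equilibrium is an open-loop Nash equilibrium.
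\item In the \emph{mean field game}, initial capacities have a compactly supported law $m_0$, and producers are labeled by their initial capacity $i\in I=\operatorname{supp}m_0$. Producer $i$ takes the means $\bar x,\bar\nu$ as given and uses $X=x^i+N\bar x$, $K=\nu^i+N\bar\nu$. An equilibrium is a measurable family of optimal controls that reproduces these means. This is the HJB--Fokker--Planck system of \cite{hls}, written along trajectories.
\end{enumerate}
To treat both at once, let $\theta=1$ and $\mu$ be the counting measure in the finite game, and let $\theta=2$ and $\mu=\frac N2m_0$ in the mean field game. We set
\[
Y=\theta\int_Ix^j\,\drm\mu,\qquad k=\theta\int_I\nu^j\,\drm\mu,\qquad \rho=r+\delta,\qquad\gamma=\frac h\beta,\qquad \hat c=c+\frac{\rho\alpha}h,
\]
where integrals against $\mu$ are always in the label $j$. Thus $(Y,k)$ is $(X,K)$ in the first game and $(N\bar x,N\bar\nu)$ in the second. We assume $Y_0>0$, so that $Y_t\ge Y_0\erm^{-\delta T}>0$. The constant $\hat c$ is the long-run unit cost, and $f=P-\hat c$ is the margin.

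\begin{assumption}\label{ass:P}
The price $P\in C^3(0,\infty)$ satisfies $P'(s)<0$ and $2P'(s)+sP''(s)\le0$ for all $s>0$, and $P(\hat X)=\hat c$ for some $\hat X>0$.
\end{assumption}

This assumption is in force throughout. Its second inequality says that $x\mapsto xP(x+y)$ is concave for every $y\ge0$, which is the concave revenue hypothesis of \cite[Section 4.2]{hls}. A producer with capacity $x$ has marginal revenue
\[
R(x,Y)=P(s)+xP'(s),\qquad s=Y+(\theta-1)x.
\]
It is strictly decreasing in $x$. Indeed, $R_x=P'(Y)$ in the finite game, while in the mean field game
\begin{equation}\label{eq:Rx}
R_x=2P'(s)+xP''(s)\le2P'(s)Y/s<0.
\end{equation}
For a function $F(x,Y)$, we write $F^j=F(x^j,Y)$. In particular, $s^j=Y+(\theta-1)x^j$.

\subsection{Equilibrium conditions}

\begin{lemma}\label{lem:foc}
The equilibria are exactly the solutions of
\begin{subequations}\label{eq:FB}
\begin{align}
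\dot x^i&=-\delta x^i+\nu^i,\qquad\theta\nu^i=(v^i-k)^+,\qquad k=\int_I(v^j-k)^+\drm\mu,\label{eq:F}\\
\dot v^i&=\rho v^i-\gamma(R^i-\hat c),\qquad v^i_T=-\alpha/\beta,\label{eq:B}
\end{align}
\end{subequations}
with the given initial capacities. The rates are continuous, and $\nu^i$ and $k$ are at most $\bar v=\gamma Tf(Y_0\erm^{-\delta T})^+$. If $I$ is finite, an equilibrium exists.
\end{lemma}

\begin{proof}
The objective \eqref{eq:objective} is continuous and strongly concave in $\nu^i$. It thus has a unique maximizer, characterized by the first-order condition. Its gradient in $L^2(\erm^{-rt}\drm t)$ is $\beta(v^i-k-\theta\nu^i)$, where
\[
\alpha+\beta v^i_t=h\int_t^T\erm^{-\rho(u-t)}(R^i_u-c)\,\drm u.
\]
This gives \eqref{eq:FB}. Since $R^i\le P(Y)$, we have $v^i\le\bar v$, and hence $\nu^i,k\le\bar v$. The last equation in \eqref{eq:F} determines $k$ as a $1$-Lipschitz function of $(v^j)_j$ for the supremum norm, so the rates are continuous.

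For finite $I$, take continuous controls with values in $[0,\bar v]$. Compute $x$ and $Y$, then $v$ from \eqref{eq:B}, and then $k$ and new controls from \eqref{eq:F}. This map is continuous, and its images are uniformly Lipschitz with values in $[0,\bar v]$. Schauder's theorem gives a fixed point.
\end{proof}

A \emph{phase} of producer $i$ is a connected component of $\{t\in[0,T]:\nu^i_t>0\}$. An equilibrium is \emph{single-phase} if every producer has at most one phase. We will compare trajectories by means of a standard Riccati argument.

\begin{lemma}\label{lem:riccati}
Let $\vartheta_t\in[0,1]$ and $b_t\in[0,\bar b]$ be measurable, and suppose that, on $[0,T]$,
\[
\dot\xi=-\delta\xi+\vartheta\zeta+e_1,\qquad\dot\zeta=\rho\zeta+b\xi+e_2.
\]
Then $\|\xi\|_\infty+\|\zeta\|_\infty\le C(|\xi_0|+|\zeta_T|+\|e_1\|_\infty+\|e_2\|_\infty)$, where $C$ depends only on $T$ and $\bar b$. If $e_1=e_2=0$, $\zeta_T=0$ and $\xi_0\ge0$, then $\xi\ge0\ge\zeta$.
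\end{lemma}

\begin{proof}
The backward solution of $\dot\kappa=(\rho+\delta)\kappa+\vartheta\kappa^2-b$, $\kappa_T=0$, stays in $[0,\bar bT]$. The function $y=\zeta+\kappa\xi$ satisfies
\[
\dot y=(\rho+\vartheta\kappa)y+e_2+\kappa e_1,\qquad y_T=\zeta_T,\qquad\dot\xi=-(\delta+\vartheta\kappa)\xi+\vartheta y+e_1.
\]
Both claims follow by integrating the first equation backward and the last one forward.
\end{proof}

The lemma applies to $(\xi,\zeta)=(x^i-x^j,v^i-v^j)$, with difference quotients as coefficients and $e_1=e_2=0$. In every equilibrium, therefore,
\begin{equation}\label{eq:order}
x^j_0\le x^i_0\quad\Longrightarrow\quad x^j\le x^i\quad\text{and}\quad0\le v^j-v^i\le C(x^i_0-x^j_0)\quad\text{on }[0,T].
\end{equation}

\subsection{Properties of the switching function}

Let $S_i=\{j:x^j_0<x^i_0\}$ be the set of producers smaller than $i$. For a family $(F^j)_{j\in I}$, define
\[
\D^iF=F^i-\int_{S_i}(F^j-F^i)\,\drm\mu.
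\]
This operation is linear, preserves constants and does not depend on time. We set
\[
Q^i=\D^iv,\qquad G^i=\D^iR-\hat c,\qquad Z^i=Y+\theta\D^ix.
\]
By \eqref{eq:order}, $Z^i=\theta x^i+\theta\int_I\max(x^i,x^j)\,\drm\mu$. Hence $Z^i\ge Y+\theta x^i$ and $Z^i\ge(N+2)x^i$.

\begin{lemma}\label{lem:switch}
In every equilibrium, $Q^i$ has the sign of $v^i-k$, and $\theta\nu^i\le(Q^i)^+$. In particular, producer $i$ installs exactly when $Q^i>0$. Moreover,
\begin{equation}\label{eq:ZQ}
\dot Z^i=-\delta Z^i+(Q^i)^+,\qquad\dot Q^i=\rho Q^i-\gamma G^i,\qquad Q^i_T=-\alpha/\beta.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Lambda(y)=y-\int_I(v^j-y)^+\drm\mu$ has slope between $1$ and $1+\mu(I)$, and vanishes at $k$. By \eqref{eq:order}, $Q^i=\Lambda(v^i)$, which proves the first claims. The equation for $Q^i$ follows by applying $\D^i$ to \eqref{eq:B}. The equation for $Z^i$ follows from the identity
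\begin{equation}\label{eq:algebra}
k+\theta\D^i\nu=\D^i\max(v,k)=(Q^i)^+.
\end{equation}
Indeed, if $v^i\ge k$, the middle term is $\D^iv=Q^i$. If $v^i<k$, it is $k-\int_{S_i}(v^j-k)^+\drm\mu=0$, because nobody outside $S_i$ installs.
\end{proof}

\begin{lemma}\label{lem:criterion}
If $\dot G^i>0$ whenever $Q^i\le0$ and $G^i=0$, then producer $i$ has at most one phase.
\end{lemma}

\begin{proof}
Consider the closed set $J=\{t:Q^i_t\le0,\ G^i_t\ge0\}$. At the right endpoint of a phase, $Q^i=0$ and $\dot Q^i\le0$, so this endpoint belongs to $J$. It suffices to show that each $t\in J$ with $t<T$, from that endpoint on, has a right neighborhood in $J$. By continuity if $G^i_t>0$, and by hypothesis if $G^i_t=0$, we have $G^i>0$ just after $t$. There $u\mapsto\erm^{-\rho u}Q^i_u$ decreases, so $Q^i\le0$.
\end{proof}

As a first application, the conclusion that the industry installs on one interval extends to unequal producers without any further condition.

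\begin{corollary}
In every equilibrium of either game, $\{t:k_t>0\}$ is an interval, possibly empty.
\end{corollary}

\begin{proof}
Let $i$ have the smallest initial capacity. By \eqref{eq:order}, $k>0$ exactly when $i$ installs. We have $G^i=R^i-\hat c$. When $k=0$, writing $(x,s)=(x^i,s^i)$, we get
\[
\dot G^i=-\delta\big((s+x)P'(s)+xsP''(s)\big)\ge-\delta(s-x)P'(s)>0.
\]
Lemma \ref{lem:criterion} applies.
\end{proof}

\section{Finitely many producers}\label{sec:finite}

Individual behavior is governed by the Newton map of the margin,
\[
\Phi(s)=s-\frac{f(s)}{f'(s)},\qquad\Phi'(s)=\frac{f(s)f''(s)}{f'(s)^2}.
\]
The relevant condition is
\begin{equation}\label{eq:C}
0\le\Phi'(s)\le\frac{\Phi(s)}s\qquad\text{for all }s\in(0,\hat X).\tag{C}
\end{equation}
The first inequality says that $P$ is convex on $(0,\hat X)$. The second says that $\Phi(s)/s$ is non-increasing there, that is, that the elasticity $-sf'(s)/f(s)$ is non-decreasing.

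\subsection{Theoretical results}

\begin{theorem}\label{thm:finite}
Fix $P$ and $\hat c>0$ satisfying Assumption \ref{ass:P}, and consider finite games with long-run unit cost $\hat c$.
\begin{enumerate}[$(i)$]
\item If \eqref{eq:C} holds, then every equilibrium is single-phase, for all $N$, all parameters and all initial capacities.
\item If \eqref{eq:C} fails, then for every sufficiently large $N$ there are parameters and initial capacities, taking two values, such that an equilibrium exists and the larger size has at least two phases in every equilibrium.
\end{enumerate}
\end{theorem}

Both parts rely on one identity. In the finite game, $G^i=f(Y)+P'(Y)\D^ix$. Setting $H^i=\Phi(Y)-Z^i$ and using \eqref{eq:ZQ}, we obtain
\begin{equation}\label{eq:H}
G^i=|P'(Y)|H^i,\qquad\dot H^i+\delta H^i+(Q^i)^+=k\,\Phi'(Y)+\delta\big(\Phi(Y)-Y\Phi'(Y)\big).
\end{equation}
The first term on the right is the effect of construction, and the second is the effect of depreciation. Each inequality in \eqref{eq:C} gives the sign of one of them.

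\begin{proof}[Proof of Theorem \ref{thm:finite}$(i)$]
We drop the index $i$ and use the set $J$ from the proof of Lemma \ref{lem:criterion}. Let $t\in J$, $t<T$, be at or after the end of a phase. Then $x_t>0$, so $\Phi(Y_t)\ge Z_t>Y_t$, which means $Y_t<\hat X$. On a right neighborhood of $t$ we still have $Y<\hat X$, and \eqref{eq:C} and \eqref{eq:H} give $\dot H+\delta H\ge-Q^+$. With $H^-=\max(-H,0)$, it follows that, almost everywhere on this neighborhood,
\[
\frac{\drm}{\drm t}H^-\le Q^+,\qquad\frac{\drm}{\drm t}Q^+\le\rho Q^++\gamma|P'(Y)|H^-.
\]
Both $H^-$ and $Q^+$ vanish at $t$, so by Gronwall's lemma they vanish on the neighborhood. Hence $J$ contains all times after the end of a phase.
\end{proof}

We keep $\theta$ in the notation of the next proof, since it will be reused for the mean field game.

\begin{proof}[Proof of Theorem \ref{thm:finite}$(ii)$]
Take $\delta=1$, and let \eqref{eq:C} fail at $s_*$. Choosing $k_*>0$ large if the first inequality fails, and small if the second does, we have
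\begin{equation}\label{eq:bad}
k_*\Phi'(s_*)+\Phi(s_*)-s_*\Phi'(s_*)<0.
\end{equation}
Consider small producers with capacity $x^{(1)}$ and total mass $\mu_1=N$, and a large producer with capacity $x^{(2)}$ and mass $\mu_2=1$. By \eqref{eq:order}, the small producers behave identically in every equilibrium. Write $G=G^{(2)}=R^{(2)}-\hat c-\mu_1(R^{(1)}-R^{(2)})$.

\smallskip\noindent\emph{Step 1: a myopic producer stops.} Consider the segment of states with $Y=s_*$ and $0\le x^{(1)}\le x^{(2)}$, and let $N\to\infty$. At the end where $x^{(1)}=x^{(2)}$, we have $G\to f(s_*)>0$. At the other end, $(x^{(1)},x^{(2)})=(0,s_*)$, we have $G\to-\infty$. For large $N$ there is thus a state $x_*$ inside the segment at which $G=0$.

The \emph{myopic system} is the autonomous equation \eqref{eq:F} with $v^j=\lambda(R^j-\hat c)$, for a constant $\lambda>0$. It is locally Lipschitz. It preserves the order of the capacities, because the diagonal is invariant. Its solutions are global forward in time, because $Y_t\ge Y_0\erm^{-t}$ and $v^j\le\lambda f(Y)$. Its costates are ordered, so the sign statement of Lemma \ref{lem:switch}, \eqref{eq:algebra} and \eqref{eq:H} remain valid, with $Q^{(2)}=\lambda G$.

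At $x_*$ we have $k=v^{(2)}=\lambda\mu_1(R^{(1)}-R^{(2)})>0$. Choose $\lambda$ so that $k=k_*$. Then \eqref{eq:H} and \eqref{eq:bad} give $\dot G<0$ at $x_*$. Start the trajectory through $x_*$ slightly before it reaches that state. We obtain $G_0>0$ and $G_{t_1}<0$ for some $t_1>0$.

\smallskip\noindent\emph{Step 2: the myopic producer restarts.} Suppose that $G_t\le0$ for all $t\ge t_1$. Then $x^{(1)}\le x^{(2)}\to0$, so $Y\to0$. By Assumption \ref{ass:P}, $s^2|P'(s)|$ is non-decreasing, whence
\[
f(s)=\int_s^{\hat X}|P'(u)|\,\drm u\ge s|P'(s)|\big(1-s/\hat X\big),\qquad 0<s<\hat X.
\]
For large $t$ we have $s^{(1)}\le\hat X/4$. Since $x^{(1)}\le s^{(1)}/2$, this gives
\[
R^{(1)}-\hat c\ge f(s^{(1)})/3\ge f(\hat X/4)/3.
\]
Therefore $k\ge\mu_1v^{(1)}/(1+\mu_1)$ is bounded away from zero. As $\dot Y=k-Y$, this contradicts $Y\to0$. So $G_{t_2}>0$ for some $t_2>t_1$.

\smallskip\noindent\emph{Step 3: return to the game.} Keep these initial capacities. For $\rho>1$, take
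\[
T=t_2+1,\qquad r=\rho-1,\qquad h=1,\qquad c=\frac{\hat c}2,\qquad\alpha=\frac{\hat c}{2\rho},\qquad\beta=\frac1{\lambda\rho}.
\]
The long-run unit cost is $\hat c$, and equilibria exist by Lemma \ref{lem:foc}. In any of them,
\[
v^j_t=-\frac{\lambda\hat c}2\erm^{-\rho(T-t)}+\lambda\int_t^T\rho\,\erm^{-\rho(u-t)}(R^j_u-\hat c)\,\drm u\le\lambda f(Y_0\erm^{-T})^+.
\]
The capacities, and hence the functions $R^j$, are thus bounded and Lipschitz in time, uniformly in $\rho$ and in the equilibrium. Consequently $v^j=\lambda(R^j-\hat c)+O(1/\rho)$ on $[0,t_2]$. By Gronwall's lemma, the capacities are within $O(1/\rho)$ of the myopic ones on $[0,t_2]$, and $Q^{(2)}$ is within $O(1/\rho)$ of the myopic value $\lambda G$. For large $\rho$, the large producer installs at times $0$ and $t_2$, and not at $t_1$.
\end{proof}

\subsection{Examples of price functions}

Suppose that $P$ is convex and that $-sP'(s)/P(s)$ is non-decreasing on $\{P>0\}$, which is Marshall's second law. Then \eqref{eq:C} holds for every admissible $\hat c$, because the elasticity of the margin is $-sP'/P$ multiplied by the increasing function $P/(P-\hat c)$. This covers the linear price $d_1-d_2s$ with $d_1>\hat c$, the inverse price $p/s$, and the price $p/(s+\varepsilon)$ of \cite{abbc}.

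Now take the sum $P(s)=d_1-d_2s+p/s$, with $d_1>\hat c$. It is convex and satisfies Assumption \ref{ass:P}. The second inequality in \eqref{eq:C} can be written $f\cdot(sf'+s^2f'')\le(sf')^2$, which here reduces to
\[
(d_1-\hat c)(p/s-d_2s)\le4pd_2.
\]
This fails for small $s$. Adding the two prices of \cite{hls} is therefore enough to make a producer stop and restart, for suitable parameters.

\section{Continuum of producers}\label{sec:mfg}

In the mean field game, each producer evaluates the price at a different point, and \eqref{eq:H} is no longer exact. The same condition nevertheless describes large populations, apart from its boundary cases.

\begin{theorem}\label{thm:mfg}
Fix $P$ and $\hat c>0$ satisfying Assumption \ref{ass:P}, and consider mean field games with long-run unit cost $\hat c$.
\begin{enumerate}[$(i)$]
\item If $P(s)=d_1-d_2s$ or $P(s)=p/s$, every equilibrium is single-phase, for every $N\ge1$.
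\item Suppose that $P''(s)>0$ and $\Phi'(s)<\Phi(s)/s$ on $(0,\hat X]$, and let $\underline Y\in(0,\hat X)$. There is $N_0=N_0(P,\hat c,\underline Y)$ such that every equilibrium is single-phase whenever $N\ge N_0$ and $Y_0\erm^{-\delta T}\ge\underline Y$.
\item If \eqref{eq:C} fails, the conclusion of Theorem \ref{thm:finite}$(ii)$ holds, with $m_0$ supported on two points.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. When producer $i$ is idle, only producers in $S_i$ install, so $k=2\int_{S_i}\nu^j\drm\mu$. Differentiating $G^i$ then gives
\begin{equation}\label{eq:AB}
\dot G^i=A+\delta B,\qquad A=\int_{S_i}\big(2\D^iR_Y-R^j_x\big)\nu^j\,\drm\mu,\qquad B=-\D^i(xR_x+YR_Y).
\end{equation}

\subsection{Linear price function}\label{sec:linear}

For $P(s)=d_1-d_2s$, in either game, $R-\hat c=d_2(\hat X-Y-\theta x)$ and $G^i=d_2(\hat X-Z^i)$. When $Q^i\le0$, we have $\dot G^i=\delta d_2Z^i>0$, so Lemma \ref{lem:criterion} applies.

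The single phase need not begin at time $0$. By \eqref{eq:ZQ},
\[
Q^i_t=-\frac\alpha\beta\erm^{-\rho(T-t)}+\gamma d_2\int_t^T\erm^{-\rho(u-t)}(\hat X-Z^i_u)\,\drm u,\qquad Z^i_u\ge Z^i_0\erm^{-\delta u}.
\]
Suppose that $(N+2)x^i_0>(1+\delta/\rho)\hat X$. Then $Z^i_0/(\rho+\delta)>\hat X/\rho$, so $Q^i_0<0$ for large $T$. If the producer never installed, we would have $Z^i_u=Z^i_0\erm^{-\delta u}$. For large $T$, $Q^i_{T/2}$ would then be close to $\gamma d_2\hat X/\rho>0$, a contradiction. This producer is thus idle at first and installs later. As the optimal control is unique, its value exceeds the value of never installing, contrary to \cite[Proposition 4.1]{hls}.

\subsection{Inverse price function}

For $P(s)=p/s$, we have
\[
R=\frac{pY}{(x+Y)^2},\qquad R_x=-\frac{2pY}{(x+Y)^3},\qquad R_Y=\frac{p(x-Y)}{(x+Y)^3}.
\]
Since $xR_x+YR_Y=-R$, we get $B=G^i+\hat c$, which is positive when $G^i=0$. It remains to prove $A\ge0$.

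We first claim that $\D^iR_Y\ge R^i_Y$. If $x^i\le Y$, this holds because $R_Y$ increases in $x$ on $[0,2Y]$. If $x^i>Y$, then $R^i_Y>0$. Moreover, $R_Y\le p(x-Y)/(8Y^3)$ for all $x\ge0$, and $x^j>Y$ outside $S_i$, so
\[
\int_{S_i}R^j_Y\,\drm\mu\le\frac p{8Y^3}\int_I(x^j-Y)\,\drm\mu=\frac{p(1-N)}{16Y^2}\le0.
\]
This proves the claim. As $R_x$ increases in $x$, for $j\in S_i$ we obtain
\[
2\D^iR_Y-R^j_x\ge2R^i_Y-R^i_x=\frac{2px^i}{(x^i+Y)^3}\ge0.
\]
Hence $A\ge0$, and Lemma \ref{lem:criterion} completes the proof of Theorem \ref{thm:mfg}$(i)$.

\subsection{General price function}

The next lemma recovers \eqref{eq:H} asymptotically, at the states where it is needed.

\begin{lemma}\label{lem:largeN}
Fix $\underline Y\in(0,\hat X)$. Consider capacities with $x^j\le x^i$ on $S_i$ and $x^j\ge x^i$ elsewhere, and non-negative rates that vanish outside $S_i$. If $Y\ge\underline Y$ and $G^i=0$, then $x^i+Y\le\hat X$, $x^i\le C/N$, and, as $N\to\infty$,
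\[
A=k|P'(Y)|\big(\Phi'(Y)+o(1)\big),\qquad B=|P'(Y)|\big(\Phi(Y)-Y\Phi'(Y)+o(1)\big).
\]
The constant and the bounds on the errors depend only on $P$, $\hat c$ and $\underline Y$.
\end{lemma}

\begin{proof}
The equality $G^i=0$ gives $R^i-\hat c=\int_{S_i}(R^j-R^i)\,\drm\mu\ge0$, so $x^i+Y\le\hat X$. By \eqref{eq:Rx}, $R_x(\cdot,Y)\le-c_0<0$ on $[0,x^i]$, with $c_0$ depending only on $P,\hat c,\underline Y$. Therefore $L=\int_{S_i}(x^i-x^j)\,\drm\mu$ satisfies
\[
(Nx^i-Y)/2\le L\le f(\underline Y)/c_0,
\]
and $x^i\le C/N$. For any fixed $C^1$ function $F$, uniform continuity of $F$ and $F_x$ now yields
\[
\D^iF=F(0,Y)+LF_x(0,Y)+o(1).
\]
In what follows, $P$, $f$, $\Phi$ and their derivatives are evaluated at $Y$. Taking $F=R$ gives $2L=f/|P'|+o(1)$. Taking $F=R_Y$ and $F=xR_x$ then gives
\begin{align*}
\D^iR_Y&=P'+2LP''+o(1)=|P'|(\Phi'-1)+o(1),\\
\D^i(xR_x)&=2LP'+o(1)=-|P'|(\Phi-Y)+o(1).
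\end{align*}
Finally, $R^j_x=-2|P'|+o(1)$ uniformly on $S_i$. We conclude by substituting in \eqref{eq:AB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mfg}$(ii)$--$(iii)$]
For $(ii)$, consider a time with $Q^i\le0$ and $G^i=0$. By Lemma \ref{lem:largeN} and compactness of $[\underline Y,\hat X]$, we have $B>0$ for large $N$. Since $x^i\le C/N$, we also have $R_{xY}=2P''(s)+xP'''(s)>0$ for $x\in[0,x^i]$. Hence, for $j\in S_i$,
\[
2\D^iR_Y-R^j_x\ge2R^j_Y-R^j_x=x^jP''(s^j)\ge0.
\]
So $A\ge0$, and Lemma \ref{lem:criterion} applies.

For $(iii)$, give the two sizes the $m_0$-weights $1-1/N$ and $1/N$, so that $\mu_1=(N-1)/2$ and $\mu_2=1/2$. The proof of Theorem \ref{thm:finite}$(ii)$ used \eqref{eq:H} only to obtain $\dot G<0$ at $x_*$. For large $N$, this now follows from \eqref{eq:bad}, \eqref{eq:AB} and Lemma \ref{lem:largeN}. The other steps are unchanged.
\end{proof}

\section{Nearly linear prices}\label{sec:near}

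The linear price has $\Phi'\equiv0$, so it lies on the boundary of \eqref{eq:C}. We now show that the number of phases is unbounded in its vicinity. All results in this section hold in both games.

Fix $N\ge1$ and positive $r,T,h,\beta,\hat c,d_2,\hat X$. Constants may depend on these quantities. We let $\delta$ and $\alpha$ vary in $(0,1]$, with $\alpha$ small enough that $c=\hat c-\rho\alpha/h>0$, and use $\delta=\alpha=0$ as a limiting case. Consider the prices
\[
P=P_0+\psi,\qquad P_0(s)=\hat c+d_2(\hat X-s),\qquad\psi\in C_c^\infty(0,\hat X).
\]
With $\omega=\gamma d_2$ and $R^\psi=\psi(s)+x\psi'(s)$, the equations \eqref{eq:ZQ} become
\begin{equation}\label{eq:pert}
\dot Z^i=-\delta Z^i+(Q^i)^+,\qquad\dot Q^i=\rho Q^i+\omega(Z^i-\hat X)-\gamma\D^iR^\psi.
\end{equation}

\subsection{Uniqueness and small perturbations}

\begin{proposition}\label{prop:unique}
There is $\varepsilon_0>0$ such that the following holds when $\|\psi\|_{C^2}\le\varepsilon_0$.
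\begin{enumerate}[$(i)$]
\item Assumption \ref{ass:P} holds, and there is exactly one equilibrium for any initial capacities, also when $\delta=\alpha=0$. For fixed initial capacities, as $(\delta,\alpha,\|\psi\|_{C^2})\to0$, the rates converge in $L^2(\mu\otimes\drm t)$ to those for $\delta=\alpha=0$ and $\psi=0$.
\item For every $\underline Y>0$ there is $c_1>0$ such that the equilibrium is single-phase whenever $Y_0\ge\underline Y$ and $\|\psi\|_{C^2}\le c_1\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assumption \ref{ass:P} is immediate for small $\varepsilon_0$. On the convex set $\{Y\ge0,\ 0\le x\le s\}$ of possible states, $R^\psi$ is $C\|\psi\|_{C^2}$-Lipschitz, because it vanishes for $s\ge\hat X$.

For $\nu\ge0$ in $L^2(\mu\otimes\erm^{-rt}\drm t)$, compute $x$, $Y$ and $k=\theta\int_I\nu^j\drm\mu$, and then $v$ from \eqref{eq:B}. The map $\mathcal F(\nu)=\theta\nu+k-v$ is Lipschitz. Let $\Delta$ denote differences between two families of controls. Integrating the derivative of $\erm^{-rt}\Delta v^j\Delta x^j$ gives
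\[
\int_0^T\erm^{-rt}\Delta v^j\Delta\nu^j\,\drm t=\gamma\int_0^T\erm^{-rt}\Delta R^j\Delta x^j\,\drm t.
\]
The contribution of $P_0$ to $\int_I\Delta R^j\Delta x^j\drm\mu$ is $-d_2\big(|\Delta Y|^2/\theta+\theta\int_I|\Delta x^j|^2\drm\mu\big)\le0$. For small $\varepsilon_0$, it follows that
\[
\langle\Delta\mathcal F,\Delta\nu\rangle\ge\big(1-C\|\psi\|_{C^2}\big)\|\Delta\nu\|^2\ge\tfrac12\|\Delta\nu\|^2.
\]
Hence $\nu\mapsto(\nu-\eta\mathcal F(\nu))^+$ is a contraction for small $\eta>0$. Its fixed points are the solutions of \eqref{eq:FB} for almost every label, and the remaining labels play their unique best response. Let $\nu$ be the equilibrium, and let $\mathcal F^0,\nu^0$ correspond to $\delta=\alpha=0$ and $\psi=0$. The first-order conditions give
\[
\tfrac12\|\nu-\nu^0\|^2\le\langle\mathcal F^0(\nu^0)-\mathcal F(\nu^0),\nu-\nu^0\rangle.
\]
Since $\mathcal F(\nu^0)\to\mathcal F^0(\nu^0)$, this proves $(i)$.

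The rates are uniformly bounded by Lemma \ref{lem:foc}, so $|\frac{\drm}{\drm t}\D^iR^\psi|\le C\|\psi\|_{C^2}$. When $Q^i\le0$, we thus have
\[
\dot G^i\ge\delta d_2Z^i-C\|\psi\|_{C^2}\ge\delta d_2\underline Y\erm^{-T}-C\|\psi\|_{C^2}.
\]
Lemma \ref{lem:criterion} gives $(ii)$.
\end{proof}

Both of our constructions perturb an explicit equilibrium. Call producer $i$ \emph{marginal} if $\mu(S_i)>0$ and $Z^i_0=\hat X$. Any producer with $\mu(S_i)>0$ is marginal for a suitable intercept of the linear price. If $\operatorname{supp}m_0=[0,x_{\rm end}]$, as for a truncated exponential law, a marginal producer exists whenever $Y_0<\hat X\le(N+2)x_{\rm end}$, by continuity of $i\mapsto Z^i_0$.

Let $i$ be marginal, and put $a=x^i_0$ and $L=\int_{S_i}(a-x^j_0)\,\drm\mu>0$. Let $\phi$ solve
\[
\ddot\phi=r\dot\phi+\omega\phi,\qquad\phi_0=1,\qquad\dot\phi_T=0.
\]
Integrating backward from $T$ shows that $\phi>0$ for $t\le T$ and $\dot\phi<0$ for $t<T$. For $\delta=\alpha=0$ and $\psi=0$, the equilibrium is
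\begin{equation}\label{eq:ref}
x^j_t=\begin{cases}a-(a-x^j_0)\phi_t,&x^j_0\le a,\\ x^j_0,&x^j_0>a,\end{cases}
\qquad s^i_t=\hat X-a-\theta L\phi_t,\qquad k_t=-\theta L\dot\phi_t.
\end{equation}
Indeed, for $x^j_0\le a$ we have $R^j-\hat c=\theta d_2(L+a-x^j_0)\phi$. Thus $v^j=-\theta(L+a-x^j_0)\dot\phi$ solves \eqref{eq:B}, and $v^j-k=\theta\dot x^j\ge0$. For $x^j_0>a$, we have $R^j<R^i$, so $v^j\le v^i=k$. We call \eqref{eq:ref} the \emph{reference equilibrium}. In it, $Q^i\equiv0$, so the marginal producer is always on the verge of installing, while $s^i$ increases strictly.

\subsection{Arbitrarily many phases}

\begin{theorem}\label{thm:many}
Take any initial capacities with a marginal producer $i$, and any integer $M\ge1$. There is $\psi\in C^\infty_c(0,\hat X)$ with the following property. For all sufficiently small $\varepsilon>0$ and all $\delta,\alpha\in(0,\varepsilon^2]$, the game with price $P_0+\varepsilon\psi$ has a unique equilibrium, in which producer $i$ has at least $M$ phases. In the mean field game, so does a set of producers of positive measure.
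\end{theorem}

The proof uses the fact that the price perturbation can approximate any forcing term in \eqref{eq:pert}.

\begin{lemma}\label{lem:dense}
For every $g\in C[0,T]$ and $\eta>0$, there is $\psi\in C^\infty_c(0,\hat X)$ such that $\|\D^iR^\psi-g\|_\infty\le\eta$ along the reference equilibrium.
\end{lemma}

\begin{proof}
Use $s=s^i_t\in[s_0,s_T]$ as the time variable, and put $\bar\mu=\mu(S_i)$. For $j\in S_i$, we have $0\le x^j\le a$ and $s-a\le s^j\le s$. Given $\varphi\in C[s_0,s_T]$, extend it to the left by $\varphi(s_0)$, and let $\psi(y)=\int_{s_0}^y\varphi$. The equation $\D^iR^\psi=g$ reads
\begin{equation}\label{eq:delay}
\varphi(s)=\frac1{(1+\bar\mu)a}\bigg(g-(1+\bar\mu)\psi(s)+\int_{S_i}\big(\psi(s^j)+x^j\varphi(s^j)\big)\drm\mu\bigg).
\end{equation}
For $\lambda>0$, let $\|\varphi\|_\lambda=\sup_{[s_0,s_T]}\erm^{-\lambda(s-s_0)}|\varphi(s)|$. Then
\[
|\psi(s)|\le\lambda^{-1}\erm^{\lambda(s-s_0)}\|\varphi\|_\lambda,\qquad
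|\psi(s^j)+x^j\varphi(s^j)|\le(a+\lambda^{-1})\erm^{\lambda(s-s_0)}\|\varphi\|_\lambda.
\]
The second bound is clear if $s^j\ge s_0$. Otherwise, its left side equals $|x^j-(s_0-s^j)|\,|\varphi(s_0)|$, and both $x^j$ and $s_0-s^j$ lie in $[0,a]$.

The right side of \eqref{eq:delay} is therefore an affine map of $\varphi$, with Lipschitz constant at most $\bar\mu/(1+\bar\mu)+2/(a\lambda)$. For large $\lambda$ it is a contraction, and we obtain an exact $C^1$ solution $\psi$. Only its values on $[Y_0,s_T]\subset(0,\hat X)$ are used. It remains to approximate it there in $C^1$ by an element of $C_c^\infty(0,\hat X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Set
\[
q_t=\sin(2\pi Mt/T),\qquad z_t=\int_0^tq_u^+\,\drm u,\qquad\gamma g=rq-\dot q+\omega z.
\]
Let $C_0$ be the constant of Lemma \ref{lem:riccati} for $\bar b=\omega$, and take $\psi$ from Lemma \ref{lem:dense} with $\eta=1/(2\gamma C_0)$. For small $\varepsilon$, there is a unique equilibrium by Proposition \ref{prop:unique}. The pair $(\tilde Z,\tilde Q)=(Z^i-\hat X,Q^i)/\varepsilon$ satisfies $\tilde Z_0=0$, $\tilde Q_T=O(\varepsilon)$ and
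\[
\dot{\tilde Z}=-\delta\tilde Z+\tilde Q^+-\delta\hat X/\varepsilon,\qquad\dot{\tilde Q}=\rho\tilde Q+\omega\tilde Z-\gamma\D^iR^\psi.
\]
Since $R^\psi$ is bounded, Lemma \ref{lem:riccati} shows that $\tilde Q$ is bounded uniformly in $\varepsilon$. By Lemma \ref{lem:switch}, $\nu^i=O(\varepsilon)$, so $x^i\to a$ uniformly as $\varepsilon\to0$. By Proposition \ref{prop:unique}, the capacities converge to the reference ones in $L^1(\mu)$, uniformly in time. Hence $\D^iR^\psi$ converges uniformly to its reference value.

Now apply Lemma \ref{lem:riccati} to $(\tilde Z-z,\tilde Q-q)$, with
\[
e_1=-\delta z-\delta\hat X/\varepsilon,\qquad e_2=\delta q-\gamma(\D^iR^\psi-g).
\]
We get $\|\tilde Q-q\|_\infty\le\frac12+o(1)$. For small $\varepsilon$, $Q^i$ is thus positive at the $M$ maxima of $q$ and negative at its minima. In the mean field game, by \eqref{eq:order}, $v^j-k$ has the same signs at these times for all labels $j$ near $i$. These labels have positive measure, since $i\in\operatorname{supp}m_0$.
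\end{proof}

\subsection{Arbitrary installation sets}

With two sizes of producers, the installation set can be prescribed exactly. We first choose the switching function of the large producers, and then solve for the price.

\begin{theorem}\label{thm:any}
Fix an integer $\ell\ge2$ and $t_1\in(0,T)$. There are $C,\varepsilon_1>0$ with the following property. Let $\delta,\alpha>0$ satisfy $\delta+\alpha\le\varepsilon_1$, and let $U\subset(0,t_1)$ be any open set. Then there are initial capacities taking two values, with $Y_0\ge1/C$, and $\psi\in C_c^\infty(0,\hat X)$ with
\[
\|\psi\|_{C^\ell}\le C(\delta+\alpha),
\]
such that the game with price $P_0+\psi$ has a unique equilibrium, in which producers of the larger size install exactly at the times in $U$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\delta+\alpha$ and fix $t_1<t_2<t_3<T$. No constant below depends on $U$.

\smallskip\noindent\emph{Step 1: the population.} Give the small and large sizes the masses $(\mu_1,\mu_2)=(N,1)$ in the finite game, and $\mu_1=\phi_T/4$, $\mu_2=N/2-\mu_1$ in the mean field game. Then
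\begin{equation}\label{eq:coordinates}
Z^{(1)}=\theta\big((1+\mu_1)x^{(1)}+\mu_2x^{(2)}\big),\qquad Z^{(2)}=(N+2)x^{(2)}.
\end{equation}
This map is invertible, so we regard $x^j$ and $s^j$ as linear functions of $(Z^{(1)},Z^{(2)})$.

Take the reference equilibrium with $x^{(2)}=a=\hat X/(N+2)$ and $x^{(1)}=a-a\phi/2$. Extend it to $[-\tau,T]$ by the same formulas, with $\tau>0$ chosen so that $\phi_{-\tau}<2$. It has the following properties.
\begin{enumerate}[$(a)$]
\item On $[-\tau,T]$, $0<x^{(1)}<x^{(2)}$ and $0<s^{(2)}<\hat X$.
\item On $[-\tau,t_3]$, $Q^{(1)}>0$ and $\dot s^{(2)}>0$. On $[t_3,T]$, $s^{(2)}>s^{(2)}_{t_2}$.
\item In the mean field game, $s^{(1)}<s^{(2)}_{-\tau}$ on $[-\tau,T]$.
\end{enumerate}
For $(c)$, note that $s^{(2)}_{-\tau}-s^{(1)}_t=a\big((\mu_1+\frac12)\phi_t-\mu_1\phi_{-\tau}\big)$ and $\mu_1\phi_{-\tau}<\phi_T/2$.

\smallskip\noindent\emph{Step 2: the large producers.} Choose a smooth $w\ge0$ on $\R$ with $\{w>0\}=U$ and $\|w\|_{C^{\ell+1}}\le1$. A rapidly convergent sum of bump functions, one for each component of $U$, will do. Fix a smooth $\chi\ge0$ equal to $0$ up to $t_1$ and to $1$ from $t_2$ on. On $[-\tau,T]$, define
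\[
Q^{(2)}_t=\varepsilon w_t-\chi_t\bigg(\frac\alpha\beta\erm^{-\rho(T-t)}+\omega\hat X\int_t^T\erm^{-\rho(u-t)}\big(\erm^{\delta(T-u)}-1\big)\drm u\bigg).
\]
Then $(Q^{(2)})^+=\varepsilon w$ is smooth, and $Q^{(2)}_T=-\alpha/\beta$. Define $Z^{(2)}$ and $g$ by
\[
\dot Z^{(2)}=-\delta Z^{(2)}+\varepsilon w,\qquad Z^{(2)}_T=\hat X,\qquad\gamma g=\rho Q^{(2)}-\dot Q^{(2)}+\omega(Z^{(2)}-\hat X).
\]
These functions are smooth, and $\|Z^{(2)}-\hat X\|_{C^{\ell+1}}+\|g\|_{C^\ell}\le C\varepsilon$. On $[t_2,T]$, we have $Z^{(2)}_t=\hat X\erm^{\delta(T-t)}$ and $g=0$.

\smallskip\noindent\emph{Step 3: the small producers.} We look for functions $\Psi_t$ and $\Sigma_t$, which will be the values of $\psi$ and $\psi'$ at $s^{(2)}_t$. Put
\[
W^{(2)}=\Psi+x^{(2)}\Sigma,\qquad W^{(1)}=(2-\theta)\big(\Psi+x^{(1)}\Sigma\big),
\]
and impose $\D^{(2)}W=g$. Near the reference trajectory, the coefficient of $\Sigma$ in this equation is
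\[
(1+\mu_1)x^{(2)}-(2-\theta)\mu_1x^{(1)}\ge x^{(2)}>0.
\]
So $\Sigma$ is a linear combination of $\Psi$ and $g$, with coefficients smooth in $(Z^{(1)},Z^{(2)})$. Now solve, backward from $T$, the system
\begin{equation}\label{eq:backward}
\begin{aligned}
\dot Z^{(1)}&=-\delta Z^{(1)}+(Q^{(1)})^+,\\
\dot Q^{(1)}&=\rho Q^{(1)}+\omega(Z^{(1)}-\hat X)-\gamma W^{(1)},\\
\dot\Psi&=\Sigma\,\dot s^{(2)},
\end{aligned}
\end{equation}
with $Z^{(1)}_T$ equal to its reference value, $Q^{(1)}_T=-\alpha/\beta$ and $\Psi_T=0$. Here $\dot s^{(2)}$ is expressed through the equations for $Z^{(1)}$ and $Z^{(2)}$.

For $\varepsilon=0$, the solution is the reference trajectory with $\Psi=0$. Near it, the vector field is uniformly Lipschitz, and both the field and the terminal data change by $O(\varepsilon)$. By Gronwall's lemma, for small $\varepsilon$ the solution exists on $[-\tau,T]$ and is $O(\varepsilon)$-close to the reference in $C^1$. Properties $(a)$--$(c)$ persist with uniform margins, and $Y_0\ge1/C$.

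The last equation in \eqref{eq:backward} is linear in $\Psi$, with a source proportional to $g$. Hence $\Psi=\Sigma=0$ on $[t_2,T]$. On $[-\tau,t_3]$, the system is smooth because $Q^{(1)}>0$. Repeated differentiation then gives $\|s^{(2)}\|_{C^{\ell+1}}\le C$ and $\|\Psi\|_{C^\ell}\le C\varepsilon$ on that interval.

\smallskip\noindent\emph{Step 4: the price.} Fix a smooth cutoff $\chi_0$ that vanishes near $-\tau$ and equals $1$ on $[-\tau/2,T]$. Define
\[
\psi\big(s^{(2)}_t\big)=\chi_0(t)\Psi_t\quad\text{for }t\in[-\tau,t_3],\qquad\psi=0\quad\text{elsewhere}.
\]
Since $\dot s^{(2)}\ge1/C$ on this interval, we have $\psi\in C_c^\infty(0,\hat X)$ and $\|\psi\|_{C^\ell}\le C\varepsilon$. By $(b)$ and \eqref{eq:backward}, $\psi(s^{(2)})=\Psi$ and $\psi'(s^{(2)})=\Sigma$ on all of $[0,T]$. In the finite game $s^{(1)}=s^{(2)}$, while in the mean field game $s^{(1)}$ avoids the support of $\psi$, by $(c)$. In both cases, $R^\psi(x^j,Y)=W^j$ for each size. Thus \eqref{eq:pert} holds for both sizes on $[0,T]$.

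\smallskip\noindent\emph{Step 5: verification.} For small $\varepsilon$, Proposition \ref{prop:unique} applies to $P_0+\psi$. Set
\[
v^{(1)}=Q^{(1)},\qquad v^{(2)}=\frac{Q^{(2)}+\mu_1Q^{(1)}}{1+\mu_1},
\]
so that $\D^jv=Q^j$. The map $F\mapsto(\D^{(1)}F,\D^{(2)}F)$ is invertible, so $v$ solves \eqref{eq:B}. Since $R^{(1)}>R^{(2)}$, we have $v^{(1)}\ge v^{(2)}$.

Define $k$ and $\nu$ from $v$ by the last two equations in \eqref{eq:F}. Identity \eqref{eq:algebra} uses only the ordering of $v$. Together with \eqref{eq:pert}, it shows that $\nu$ and $\dot x+\delta x$ have the same image under \eqref{eq:coordinates}, so they coincide. We have therefore solved \eqref{eq:FB}, and this is the unique equilibrium. By Lemma \ref{lem:switch}, the large producers install exactly on $\{Q^{(2)}>0\}=U$.
\end{proof}

When $\alpha=O(\delta)$, Proposition \ref{prop:unique}$(ii)$ and Theorem \ref{thm:any} match up to a constant. A perturbation of $C^2$ norm at most $c_1\delta$ leaves every producer with at most one phase, and one of norm at most $C\delta$ can create infinitely many. The restarts cannot be seen in the set of times at which the industry installs, which remains an interval.

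\section{Conclusion}\label{sec:conclusion}

The single installation interval found in \cite{hls} for identical producers always extends to the industry as a whole. For individual producers it depends on the shape of the price, and concavity of revenue gives no bound on the number of phases. For the two prices used in \cite{hls}, the explicit value of never installing is valid once a producer has stopped, but not while a producer is waiting to start. For other prices, a numerical method should allow repeated crossings of the threshold curve.

Several questions remain. We have not characterized the single-phase prices for a fixed $N$, nor settled all boundary cases of \eqref{eq:C} in the mean field game. Our examples use either a large ratio $r/\delta$, or small $\delta$ and $\alpha$, and we make no claim about the calibration of \cite{hls}. Finally, the ordering \eqref{eq:order} was proved for deterministic dynamics, common costs and open-loop strategies. Idiosyncratic noise, size-dependent costs or feedback strategies would call for a different switching function.

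\end{document}
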